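# A Short Proof of Linear Speedup for SGD in the Population Model

Claude

*Autonomous unpublished manuscript*

## Abstract

PopSGD is a decentralized form of stochastic gradient descent (SGD) in which agents meet in random pairs, take one gradient step each, and average their models. There is no global clock, so each agent reads its learning rate from a local counter. Nadiradze et al. (2019) showed that this protocol achieves linear speedup on smooth, strongly convex objectives. Their argument imports a concentration theorem for two-choice load balancing and solves two recurrences in turn.

We give a short, self-contained proof of their theorem. Two applications of Jensen's inequality replace the concentration theorem, and one telescoping sum replaces the two recurrences. The resulting bound has smaller constants, needs no exceptional event, and allows learning rates that do not depend on the length of the run.

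## 1 Introduction

Analyses of decentralized SGD usually show that the local models stay near their mean, and that the mean moves almost like sequential SGD. The population model adds a difficulty. A learning rate of order $1/t$ requires knowing $t$, and the agents can only estimate it. Their learning rates are therefore random, unequal, and correlated with their models. How much do we need to know about these rates to prove convergence?

The main theorem of Nadiradze et al. (2019), their Theorem 4.1, rests on a strong answer: with high probability, every rate is within a factor of two of the ideal rate at all times. They deduce this from the analysis of the heavily loaded two-choice process by Peres et al. (2015).

We show that two elementary facts suffice. First, the progress of the mean depends only on the *average* learning rate. The counters sum to $t$, so by convexity this average is never below the ideal rate. Second, every error term is controlled by the *largest* learning rate. Its moments can be bounded in a few lines, using only that two choices are no worse than one. The largest rate also never increases. We can therefore use it as a weight in a single potential, which decreases in expectation up to the error terms of the theorem.

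**Related Work.** The algorithm, the theorem and the use of the variance $\Gamma_t$ in this setting are due to Nadiradze et al. (2019), whose proof is the only earlier one we know. The counters are a form of the leaderless phase clock of Alistarh et al. (2018). The shape of the bound comes from the analysis of local SGD by Stich (2018), and the telescoping with cubic weights from Stich et al. (2018).

Later analyses cover more general communication patterns, including Koloskova et al. (2020), Nadiradze et al. (2021), Even et al. (2024) and Takezawa et al. (2026). They give all agents a common learning rate, so they do not contain the theorem considered here. Rates driven by local counters appear, for other gossip algorithms, in Lee and Nedić (2013) and Colin et al. (2016).

Several of our ingredients are known, and we prove each where it is used. Pu et al. (2019) and Huang and Pu (2021) combine optimization error and consensus error in one Lyapunov function. The contraction of variance under pairwise averaging is classical (Boyd et al., 2006). Inequality (B.2) below is the perturbed strong convexity lemma of Karimireddy et al. (2020). The comparison of two choices with one goes back to Azar et al. (1999), and exponential potentials are the main tool of Peres et al. (2015). Our contribution is the treatment of the random rates in Lemma 4.2, together with the random weight in the potential (4.7).

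## 2 Preliminaries

**The Population Model.** There are $n\ge2$ agents. At each step $t=0,1,\dots$, two indices $I,J$ are drawn uniformly from $\{1,\dots,n\}$, independently of each other and of the past. We write $\mathbb E_t$ for expectation given everything before this draw. Logarithms are natural.

**Stochastic Optimization.** The objective $f:\mathbb R^d\to\mathbb R$ is $\ell$-strongly convex with $L$-Lipschitz gradient, and $x^*$ is its minimizer. Thus $\ell\le L$ and, for all $x,y$,

$$\frac\ell2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{2.1}$$

Taking $y=x-\nabla f(x)/L$ gives

$$\|\nabla f(x)\|^2\le2L\,(f(x)-f(x^*)). \tag{2.2}$$

A query at $x$ uses a fresh sample, independent of the past and of the choice of pairs, and returns a vector $\tilde g(x)$ with

$$\mathbb E\,\tilde g(x)=\nabla f(x),\qquad \mathbb E\|\tilde g(x)-\nabla f(x)\|^2\le\sigma^2,\qquad \mathbb E\|\tilde g(x)\|^2\le M^2. \tag{2.3}$$

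We require (2.3) only at points that the algorithm can query in its first $T$ steps. Nadiradze et al. state it on all of $\mathbb R^d$. The weaker requirement matters, since the gradient of a strongly convex function is unbounded on $\mathbb R^d$.

## 3 The PopSGD Algorithm

**Model Updates.** Agent $i$ holds a model $X_t^i$ and a learning rate $\eta_t^i$. All models start at the same point. The agents drawn at step $t$ compute

$$u_t=\eta_t^I\,\tilde g(X_t^I)+\eta_t^J\,\tilde g(X_t^J).$$

If $I\ne J$, both adopt the model $(X_t^I+X_t^J-u_t)/2$. If $I=J$, the agent takes both steps and moves to $X_t^I-u_t$, as in the calculations of Nadiradze et al. (their (C.7) and Lemma 4.5). In both cases the mean $\mu_t=\frac1n\sum_iX_t^i$ satisfies $\mu_{t+1}=\mu_t-u_t/n$. We never need the two gradients in $u_t$ to be independent of each other.

**Clocks and Learning Rates.** Agent $i$ also holds a counter $V_t^i$, initially $0$, and sets

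$$\eta_t^i=\frac{b}{a+nV_t^i},\qquad b=\frac{4n}{\ell}.$$

Each interaction ends by adding one to exactly one counter, the smaller of $V_t^I$ and $V_t^J$. Ties may be resolved by any rule that does not look into the future. In particular, $\sum_iV_t^i=t$.

## 4 Convergence in the Convex Case

Our goal is the following bound.

**Theorem 4.1.** *Assume (2.1) and (2.3). Let $T\ge1$ and*

$$a\ge\max\big(2n\log\min(n,T),\ 18n,\ 64L/\ell\big).$$

*Put $w_t=(a+t)^2$, $S_T=\sum_{t<T}w_t$ and $y_T=\frac1{S_T}\sum_{t<T}w_t\mu_t$. Then*

$$\mathbb E[f(y_T)-f(x^*)]\le B_T:=\frac{a^3\ell}{12S_T}\|\mu_0-x^*\|^2+\frac{32\,T(T+2a)}{3\,\ell S_T}\sigma^2+\frac{4608\,Tn^2}{\ell^2S_T}M^2L. \tag{4.1}$$

**Discussion.** The original theorem takes $a=\max(2cn\log T,18n,256L/\ell)$ for a sufficiently large constant $c$. This meets our hypothesis for every $c\ge1$. Its bound has the same three terms, with coefficients $\frac12$, $64$, $9216$ in place of $\frac1{12}$, $\frac{32}3$, $4608$, and so is at least $2B_T$. (Its statement omits the factor $1/n$ in $\mu_t$, which its proof includes.)

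The original bound is asserted with probability $1-O(1/\operatorname{poly}T)$. In its proof, this qualifier refers to the event that all clocks are accurate, while the expectation runs over both pairs and samples. Inequality (4.1) needs no such event. Since $f(y_T)\ge f(x^*)$, it also gives

$$\mathbb E[f(y_T)-f(x^*)\mid G]\le2B_T$$

for *every* event $G$ of probability at least $1/2$. The original theorem thus follows with or without conditioning. Section 5 also treats the reading in which the pairs are held fixed.

As $S_T\ge T^3/3$, the leading term of (4.1) is $O(\sigma^2/(\ell nT_p))$ in parallel time $T_p=T/n$. This is the linear speedup.

**Proof Overview.** We bound the average and the largest learning rate. We then give one-step estimates for the spread of the models and for the distance from their mean to $x^*$. A weighted sum of these two estimates telescopes. The three lemmas are proved in full in Appendix B.

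**Notation.** The rates that act on the mean, their maximum, and their ideal value are

$$\gamma_t^i=\frac{\eta_t^i}n=\frac4{\ell(a+nV_t^i)},\qquad m_t=\max_i\gamma_t^i,\qquad \alpha_t=\frac4{\ell(a+t)}.$$

Counters only grow, so $m_{t+1}\le m_t\le 4/(\ell a)\le1/(16L)$. We also write

$$r_t=\mu_t-x^*,\qquad h_t=f(\mu_t)-f(x^*),\qquad Z_t^i=X_t^i-\mu_t,\qquad \Gamma_t=\sum_i\|Z_t^i\|^2.$$

**Learning Rate Estimates.** The next lemma contains all the remaining information we need about the clocks.

**Lemma 4.2.** *For $t<T$, we have $\frac1n\sum_i\gamma_t^i\ge\alpha_t$ on every run, and*

$$\mathbb E\,m_t^k\le(2\alpha_t)^k\qquad(1\le k\le4). \tag{4.2}$$

**Step 1: One Interaction.** Averaging shrinks the spread of the models, and the gradients add to it an amount governed by $m_t$.

**Lemma 4.3.** *For $t<T$,*

$$\Gamma_{t+1}\le\Gamma_t-\tfrac12\|Z_t^I-Z_t^J\|^2+\tfrac14\|Z_t^I+Z_t^J\|^2+2\|u_t\|^2, \tag{4.3}$$

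*and consequently*

$$\mathbb E_t\Gamma_{t+1}\le\Big(1-\frac1{2n}\Big)\Gamma_t+8n^2M^2m_t^2. \tag{4.4}$$

For the mean, it is enough to study one gradient at a time.

**Lemma 4.4.** *For $t<T$ and each fixed agent $i$,*

$$\mathbb E_t\|r_t-2\gamma_t^i\tilde g(X_t^i)\|^2\le\|r_t\|^2-\gamma_t^i\big(\ell\|r_t\|^2+3h_t\big)+\tfrac92Lm_t\|Z_t^i\|^2+4\sigma^2m_t^2. \tag{4.5}$$

Indeed, $r_{t+1}$ is the midpoint of $r_t-2\gamma_t^I\tilde g(X_t^I)$ and $r_t-2\gamma_t^J\tilde g(X_t^J)$. By convexity of the squared norm, $\mathbb E_t\|r_{t+1}\|^2$ is at most the average of (4.5) over $i$. The first part of Lemma 4.2 then gives

$$\mathbb E_t\|r_{t+1}\|^2\le(1-\ell\alpha_t)\|r_t\|^2-3\alpha_th_t+\frac{9L}{2n}m_t\Gamma_t+4\sigma^2m_t^2. \tag{4.6}$$

**Step 2: The Potential and the Risk Bound.** Define

$$\Phi_t=\|r_t\|^2+\tfrac{27}2L\,m_t\Gamma_t. \tag{4.7}$$

Add $\frac{27}2Lm_t$ times (4.4) to (4.6). Since $m_{t+1}\le m_t$ and $\frac{27}2(1-\frac1{2n})+\frac9{2n}=\frac{27}2(1-\frac1{6n})$, we obtain

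$$\mathbb E_t\Phi_{t+1}\le(1-\ell\alpha_t)\|r_t\|^2+\Big(1-\frac1{6n}\Big)\tfrac{27}2Lm_t\Gamma_t-3\alpha_th_t+4\sigma^2m_t^2+108Ln^2M^2m_t^3.$$

Write $s=a+t$. Both contraction factors are at most $1-3/s$, because $\ell\alpha_t=4/s$ and $s\ge18n$. Taking expectations and using (4.2),

$$\mathbb E\Phi_{t+1}\le\Big(1-\frac3s\Big)\mathbb E\Phi_t-\frac{12}{\ell s}\mathbb Eh_t+4\sigma^2\Big(\frac8{\ell s}\Big)^2+108Ln^2M^2\Big(\frac8{\ell s}\Big)^3.$$

Multiply by $\ell s^3/12$ and use $s^2(s-3)\le(s-1)^3$:

$$w_t\,\mathbb Eh_t\le\frac\ell{12}\Big[(s-1)^3\,\mathbb E\Phi_t-s^3\,\mathbb E\Phi_{t+1}\Big]+\frac{64\,s\,\sigma^2}{3\ell}+\frac{4608\,n^2M^2L}{\ell^2}.$$

Now sum over $t<T$. The brackets telescope to at most $a^3\Phi_0=a^3\|\mu_0-x^*\|^2$, and $\sum_{t<T}(a+t)\le T(T+2a)/2$. Hence $\sum_{t<T}w_t\mathbb Eh_t\le S_TB_T$. Convexity gives $f(y_T)-f(x^*)\le\frac1{S_T}\sum_{t<T}w_th_t$, which proves Theorem 4.1. $\square$

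## 5 Extensions

Neither of the following is needed for Theorem 4.1.

**Interacting with a Copy.** An agent drawn twice might instead average with a copy of itself, and so move by $u_t/2$. This halves both rates when $I=J$. Upper bounds on the rates are unaffected, and the average rate is still at least $(1-\frac1{2n})\alpha_t\ge\frac34\alpha_t$. So (4.6) holds with $\frac34\alpha_t$ in place of $\alpha_t$. Step 2 uses only the contraction factor $1-3/s$, and now gives $\frac43B_T$, which is still below the original bound.

**Fixing the Schedule.** One could read the original statement as taking the probability over the pairs and the expectation over the samples alone. The original proof averages over the pairs and does not address this version. Our one-step estimates yield it after a variance calculation, given in Appendix C. Call the sequence of pairs and tie-breaks the *schedule*, and assume it is independent of the samples.

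**Theorem 5.1.** *In the setting of Theorem 4.1, suppose also that $a\ge18n\log T$, as holds for the original parameters when $c\ge9$. Then, with probability $1-O(1/T)$ over the schedule,*

$$\mathbb E[f(y_T)-f(x^*)\mid\text{schedule}]\le2B_T.$$

*The implied constant is absolute.*

## 6 Discussion and Future Work

The linear speedup of PopSGD does not depend on the tight balance that two choices give the clocks. It is enough that the counters never decrease, sum to $t$, and have the lower tail of a one-choice process.

The lower bound on the average rate is useful because all agents optimize the same function. With different local objectives, unequal rates would also reweight those objectives. It would be interesting to find an equally short argument for that case.

## A Comparison of the Two Proofs

| | Nadiradze et al. (2019) | Theorem 4.1 here |
|---|---|---|
| Clocks | Imported two-choice theorem, tail bound, union bound | One-choice comparison and Jensen's inequality |
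| Exceptional event | Required | None |
| Spread $\Gamma_t$ | Nonlinear recurrence, solved by induction | Linear one-step bound, absorbed into $\Phi_t$ |
| Mean | Expansion over pairs of agents | One-agent inequality |
| Summation | Imported sequence lemma | Direct telescoping |

## B Proofs of the Lemmas

**Proof of Lemma 4.2.** The numbers $a+nV_t^i$ have average $a+t$, so the first claim follows from convexity of $1/x$.

If $T\le n$, then $t\le a$ and $m_t\le4/(\ell a)\le2\alpha_t$, which gives (4.2). We may therefore assume $T>n$, so that $a\ge2n\log n$.

For real $\lambda$, step $t$ changes $\sum_ie^{\lambda V_t^i}$ by

$$(e^\lambda-1)\,e^{\lambda\min(V_t^I,V_t^J)}\le(e^\lambda-1)\,e^{\lambda V_t^I}.$$

This holds for either sign of $\lambda$, since $v\mapsto(e^\lambda-1)e^{\lambda v}$ is nondecreasing. Averaging over $I$ and iterating,

$$\mathbb E\sum_ie^{\lambda V_t^i}\le n\Big(1+\frac{e^\lambda-1}n\Big)^t\le n\,e^{(e^\lambda-1)t/n}. \tag{B.1}$$

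With $\lambda=-1$, the variable $Y=\max_ie^{-V_t^i}\in(0,1]$ satisfies $\mathbb EY\le ne^{-t/(2n)}$.

We have $m_t^k=(4/\ell)^k\varphi(Y)$, where $\varphi(y)=(a-n\log y)^{-k}$. This function is concave on $(0,1]$, because $\varphi''(y)$ has the sign of $(k+1)n-a+n\log y$, which is negative. By Jensen's inequality,

$$\mathbb E\varphi(Y)\le\varphi(\mathbb EY)\le\Big(a-n\log n+\frac t2\Big)^{-k}\le\Big(\frac{a+t}2\Big)^{-k}.\qquad\square$$

**Proof of Lemma 4.3.** The mean minimizes the sum of squared distances, so we may measure the new models from the old mean. Only the chosen agents move, and expanding their squares gives

$$\Gamma_{t+1}\le\sum_i\|X_{t+1}^i-\mu_t\|^2=\Gamma_t-\tfrac12\|Z_t^I-Z_t^J\|^2-\langle Z_t^I+Z_t^J,u_t\rangle+\theta\|u_t\|^2,$$

where $\theta=\frac12$ if $I\ne J$ and $\theta=1$ if $I=J$. The inequality $-\langle z,u\rangle\le\frac14\|z\|^2+\|u\|^2$ gives (4.3).

Given the past, $Z_t^I$ and $Z_t^J$ are independent with mean zero, so $\mathbb E_t\|Z_t^I\pm Z_t^J\|^2=2\Gamma_t/n$. Also $\mathbb E_t\|u_t\|^2\le(2nm_tM)^2$ by (2.3). Substituting into (4.3) gives (4.4). $\square$

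**Proof of Lemma 4.4.** Drop the indices, so that $X=\mu+Z$. Apply (2.1) at $x=X$, using the upper bound for $y=\mu$ and the lower bound for $y=x^*$. Subtracting,

$$\langle\nabla f(X),r\rangle\ge h+\frac\ell2\|X-x^*\|^2-\frac L2\|Z\|^2\ge h+\frac\ell4\|r\|^2-L\|Z\|^2. \tag{B.2}$$

The second step uses $\|X-x^*\|^2\ge\frac12\|r\|^2-\|Z\|^2$ and $\ell\le L$. By smoothness and (2.2),

$$\|\nabla f(X)\|^2\le2\|\nabla f(\mu)\|^2+2L^2\|Z\|^2\le4Lh+2L^2\|Z\|^2.$$

Using (2.3) and $4\gamma^2\le\gamma/(4L)$, we conclude that

$$\begin{aligned}\mathbb E_t\|r-2\gamma\tilde g(X)\|^2&\le\|r\|^2-4\gamma\langle\nabla f(X),r\rangle+4\gamma^2\|\nabla f(X)\|^2+4\gamma^2\sigma^2\\&\le\|r\|^2-\gamma\big(\ell\|r\|^2+3h\big)+\tfrac92L\gamma\|Z\|^2+4\gamma^2\sigma^2.\end{aligned}$$

Bounding $\gamma$ by $m_t$ in the last two terms gives (4.5). $\square$

This completes the proof of the main theorem.

## C The Fixed-Schedule Extension

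**Proof of Theorem 5.1.** Let $\bar{\mathbb E}$ denote expectation given the schedule. For random vectors put $\langle U,U'\rangle_*=\bar{\mathbb E}\langle U,U'\rangle$ and $|U|^2=\langle U,U\rangle_*$. Then $|u_t|\le2nm_tM$, and the numbers $\langle Z_t^i,Z_t^j\rangle_*$ depend only on the schedule before step $t$. Write $s=a+t$ and $K=nM/\ell$. All implied constants are absolute.

*Clocks.* Let $G$ be the event that $\frac34\alpha_t\le\gamma_t^i\le2\alpha_t$ for all $i$ and all $t<T$. Fix $t<T$.

The upper bound fails only if some $V_t^i<(t-a)/(2n)$, which forces $n\le T$. By (B.1) with $\lambda=-1$ and Markov's inequality, this has probability at most $Te^{-a/(2n)}$.

The lower bound fails only if some $V_t^i>(a+4t)/(3n)$. In that case $\sum_i(e^{V_t^i/2}-1)\ge\frac12e^{(a+4t)/(6n)}$. By (B.1) with $\lambda=\frac12$, this sum has mean at most $n(e^{2t/(3n)}-1)\le te^{2t/(3n)}$. So the probability is at most $2Te^{-a/(6n)}$.

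Summing over $t$ and using $a\ge18n\log T$ gives $\Pr(G)\ge1-3/T$.

*Telescoping.* Define

$$\Psi_t=\bar{\mathbb E}\big[\|r_t\|^2+27L\alpha_t\Gamma_t\big],\qquad \xi_t=18\langle Z_t^I,Z_t^J\rangle_*-|Z_t^I|^2-|Z_t^J|^2+\frac2n\bar{\mathbb E}\Gamma_t.$$

The $\xi_t$ are martingale differences with respect to the schedule. On $G$, average (4.5) over the two chosen agents and add $27L\alpha_t$ times (4.3). As in Step 2, this gives

$$\Psi_{t+1}\le\Big(1-\frac3s\Big)\Psi_t-\frac9{\ell s}\bar{\mathbb E}h_t+4\sigma^2\Big(\frac8{\ell s}\Big)^2+108Ln^2M^2\Big(\frac8{\ell s}\Big)^3+\frac{9L}{\ell s}\xi_t.$$

Multiplying by $\ell s^3/9$ and summing, we find that on $G$

$$\bar{\mathbb E}[f(y_T)-f(x^*)]\le\frac43B_T+\frac L{S_T}\sum_{t<T}w_t\xi_t.$$

The right side is at most $2B_T$ whenever $\sum_{t<T}w_t\xi_t\le3072\,TK^2$. By orthogonality of martingale differences and Chebyshev's inequality, it now suffices to show $\mathbb E(w_t\xi_t)^2=O(K^4)$. Put $Q_t=\sum_i|Z_t^i|^4$. Then $\mathbb E\xi_t^2=O(\mathbb EQ_t/n)$, so it remains to prove

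$$s^4\,\mathbb EQ_t=O(nK^4). \tag{C.1}$$

*Fourth moments.* Let $\tilde Z^i$ be the deviations obtained by averaging the pair $I,J$ without taking gradient steps. Then

$$\sum_i|\tilde Z^i|^4=Q_t+\tfrac18|Z_t^I+Z_t^J|^4-|Z_t^I|^4-|Z_t^J|^4.$$

Write $|Z_t^I+Z_t^J|^2=D+P$, with $D=|Z_t^I|^2+|Z_t^J|^2$ and $P=2\langle Z_t^I,Z_t^J\rangle_*$. We have $P^2\le D^2$, and $\mathbb E_t[DP]=0$ because $\sum_iZ_t^i=0$. Thus $\mathbb E_t(D+P)^2\le2\mathbb E_tD^2\le8Q_t/n$, and

$$\mathbb E_t\sum_i|\tilde Z^i|^4\le\Big(1-\frac1n\Big)Q_t.$$

Restoring the gradients gives $|Z_{t+1}^i|\le|\tilde Z^i|+\varepsilon_i|u_t|$, with $\varepsilon_i=1$ for the chosen agents and $\varepsilon_i=1/n$ for the others. For $x,y\ge0$ and $\varepsilon\in[0,1]$, convexity yields

$$(x+\varepsilon y)^4\le(1-\varepsilon)x^4+\varepsilon(x+y)^4\le(1+\varepsilon/8)x^4+O(\varepsilon y^4).$$

Here $\sum_i\varepsilon_i\le3$. Also $\sum_i\varepsilon_i|\tilde Z^i|^4\le Q_t/n+|Z_t^I|^4+|Z_t^J|^4$, and the right side has conditional mean $3Q_t/n$. Using (4.2) with $k=4$, we obtain

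$$\mathbb EQ_{t+1}\le\Big(1-\frac1{2n}\Big)\mathbb EQ_t+O(K^4/s^4).$$

Finally, $(1+1/s)^4\le e^{1/(4n)}$ since $s\ge18n$. So $q_t=(a+t)^4\,\mathbb EQ_t$ satisfies $q_0=0$ and $q_{t+1}\le e^{-1/(4n)}q_t+O(K^4)$. Summing the geometric series proves (C.1). $\square$
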